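# The Number of Policy Evaluations Needed for Partially Model-Free Linear-Quadratic Mean-Field Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration solves infinite-horizon linear-quadratic mean-field control problems without the two drift matrices, in the limit of infinitely many policy evaluations. This paper shows that finitely many exact evaluations already determine the solution of the coupled Riccati equations. We assume $n\ge2$ states, positive definite weights, and an initial stabilizer under which the mean enters the diffusion through an invertible matrix. For every such system and almost all weights, the first two evaluations suffice and the first alone does not. For all weights, an algorithm that skips predictable evaluations needs at most $n$, and this bound is attained. With $m$ controls and random gains, $1+\lceil (n-1)/m\rceil$ evaluations identify the drift almost surely, which is optimal in the worst case among rules that start at the given stabilizer. An error bound under an eigenvalue gap condition and a numerical example are also given.

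## I. Introduction

Linear-quadratic mean-field control (MFC-LQ) problems allow the dynamics and the cost to depend on the means of the state and the control. Yong [19] solved the finite-horizon problem by two Riccati equations, and treated conditional expectations in [20]. Huang *et al.* [7] studied the infinite horizon, where the solution is a pair $(P,\widehat P)$ satisfying two generalized algebraic Riccati equations (GAREs).

Reinforcement learning seeks this solution when some coefficients are unknown. Vrabie *et al.* [18] implemented Kleinman's policy iteration (PI) [10] without the drift matrix $A$, and Li *et al.* [12] extended the method to Itô systems. Li, Li and Xu [13] treated the MFC-LQ problem with both drift matrices $A,\widehat A$ unknown. Since the value function displays only $\widehat P$, they introduced an auxiliary function from which the iterates for $P$ are read. Each evaluation requires new runs of the system, and their example takes eleven iterations. Recent work studies the initialization of PI [4] and its sensitivity to errors [8].

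In [12], [13], [18], the solution is obtained as a limit. However, each evaluation also reveals something about the drift, and PI discards this information. We therefore ask: *after how many evaluations is the limit already determined?*

The closest work concerns other kinds of data. Off-policy methods [3], [9] reuse time-resolved trajectories collected under an exploration signal and a rank condition. Van Waarde *et al.* [16] introduced the notion of informative data that we adopt. They showed that, apart from a degenerate case, discrete-time input/state data determine the optimal gain only if they identify the system. The drifts sharing one Lyapunov solution were described by Barnett and Storey [2]; see also [5]. Removing a rotational ambiguity by a second quadratic form is familiar in econometrics [15]. Models sharing given value functions are studied in [6], and querying only when a prediction is uncertain is the principle of [11]. To our knowledge, the counts below are new, also without mean-field terms or noise.

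Our contributions, all under Assumption 2.1 below, are as follows.

(i) *Algorithm Aspect:* We give an algorithm that follows the gains of PI but runs the system only when the result cannot be predicted. It returns $(P,\widehat P)$ after at most $n$ exact evaluations, whereas counting unknowns gives $1+n(n-1)/2$. For every $n$, the bound is attained by a system with $m=n$ (Theorems 3.2 and 3.3).

(ii) *Theoretical Aspect:* For every system and almost all weights, exactly two evaluations of PI are needed. No controllability or excitation is assumed, and $A$ may remain unidentified. For one control, $D=O$ and $C=cI$, which covers the single-input case of [18] with positive definite weights, two suffice without exception (Theorem 3.1). We also find the worst-case number of evaluations that identify $A$ when all gains after the first are free (Theorem 3.4).

(iii) *Numerical Implementation Aspect:* One simultaneous diagonalization converts two evaluations into a Riccati equation with known coefficients. Under a relative eigenvalue gap condition, we bound the effect of evaluation errors on $P$. The bound applies even when the recovery of $A$ is exponentially ill-conditioned (Theorem 4.1).

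Section II describes the information in an evaluation. Section III proves the counts. Section IV treats the implementation and an example.

*Notation:* $W$ is a one-dimensional Brownian motion, and $\mathbb E_t$ is conditional expectation given its history up to $t$. The symmetric and the positive definite $n\times n$ matrices form $\mathcal S^n$ and $\mathcal S^n_{++}$. We write $O$ for a zero matrix, $e_j$ for the coordinate vectors, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Throughout, $n\ge2$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The state $X\in\mathbb R^n$ and the control $u\in\mathbb R^m$ satisfy $X(t)=x$ and

$$
dX=\{AX+\bar A\,\mathbb E_tX+Bu+\bar B\,\mathbb E_tu\}\,ds+\{CX+\bar C\,\mathbb E_tX+Du+\bar D\,\mathbb E_tu\}\,dW .
$$

**Problem (MFC-LQ).** Over adapted square-integrable pairs $(X,u)$, minimize

$$
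J=\mathbb E_t\int_t^\infty\big[\ell(X,u)+\bar\ell(\mathbb E_tX,\mathbb E_tu)\big]ds,
$$

where $\ell(x,u)=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle$, and $\bar\ell$ is defined likewise by $\bar Q,\bar S,\bar R$.

Write $\widehat A=A+\bar A$, and similarly for the other coefficients. Only $A$ and $\widehat A$ are unknown. For $K\in\mathbb R^{m\times n}$ and $\Pi\in\mathcal S^n$, put

$$
\begin{aligned}
\mathcal L_K(\Pi)&=(A+BK)^\top\Pi+\Pi(A+BK)+(C+DK)^\top\Pi(C+DK),\\
\Lambda_K&=Q+S^\top K+K^\top S+K^\top RK,\\
\Omega(\Pi)&=R+D^\top\Pi D,\\
\Gamma(\Pi)&=-\Omega(\Pi)^{-1}(B^\top\Pi+D^\top\Pi C+S),\\
\mathcal R(\Pi)&=A^\top\Pi+\Pi A+C^\top\Pi C+Q-\Gamma(\Pi)^\top\Omega(\Pi)\Gamma(\Pi).
\end{aligned}
$$

Completing the square gives

$$
\mathcal L_K(\Pi)+\Lambda_K=\mathcal R(\Pi)+(K-\Gamma(\Pi))^\top\Omega(\Pi)(K-\Gamma(\Pi)). \tag{1}
$$

The gain $K$ is *stabilizing* if $\mathcal L_K(\Pi)<0$ for some $\Pi>0$. The pair $(K,\widehat K)$ is a *stabilizer* if, in addition, $\widehat A+\widehat B\widehat K$ is Hurwitz. By [13, Section II], this is equivalent to mean-square stability under the feedback

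$$
u=K(X-\mathbb E_tX)+\widehat K\,\mathbb E_tX. \tag{2}
$$

**Assumption 2.1.** The quadratic forms $\ell$ and $\widehat\ell=\ell+\bar\ell$ are positive definite. A stabilizer $(K^{(0)},\widehat K^{(0)})$ is given, and $\widehat C+\widehat D\widehat K^{(0)}$ is invertible.

These are the hypotheses of [13], except that invertibility is required there at every iteration. They imply $\Lambda_K\ge Q-S^\top R^{-1}S>0$. We use the following known facts.

**Proposition 2.1** ([1], [7], [12], [13]). *Let Assumption 2.1 hold.*

*(a) If $K$ is stabilizing, then $\mathcal L_K$ is invertible, and the solution $P_K$ of $\mathcal L_K(P_K)+\Lambda_K=0$ is positive definite.*

*(b) The GAREs*

$$
\mathcal R(P)=0, \tag{3}
$$

$$
\widehat A^\top\widehat P+\widehat P\widehat A+\widehat C^\top P\widehat C+\widehat Q-\widehat K^{*\top}(\widehat R+\widehat D^\top P\widehat D)\widehat K^*=0, \tag{4}
$$

*where $\widehat K^*=-(\widehat R+\widehat D^\top P\widehat D)^{-1}(\widehat B^\top\widehat P+\widehat D^\top P\widehat C+\widehat S)$, have unique solutions $P,\widehat P\in\mathcal S^n_{++}$. With $K^*=\Gamma(P)$, the pair $(K^*,\widehat K^*)$ is a stabilizer, its feedback (2) is optimal, and the value is $\langle\widehat Px,x\rangle$.*

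*(c) $\langle Py,y\rangle$ is the minimum of $\mathbb E\int_0^\infty\ell(Y,u)\,ds$ over square-integrable pairs satisfying*

$$
dY=(AY+Bu)\,ds+(CY+Du)\,dW,\qquad Y(0)=y. \tag{5}
$$

*(d) In the iteration $P^{(i+1)}=P_{K^{(i)}}$, $K^{(i+1)}=\Gamma(P^{(i+1)})$, all gains are stabilizing and $P^{(i)}$ decreases to $P$.*

*(e) Under a stabilizer $(K,\widehat K)$, put $\mu=\mathbb E_tX$ and $G=\widehat C+\widehat D\widehat K$. The auxiliary function satisfies*

$$
\mathcal J_0(x):=\mathbb E_t\int_t^\infty\langle\Lambda_K(X-\mu),X-\mu\rangle\,ds=\int_t^\infty\langle P_KG\mu,G\mu\rangle\,ds. \tag{6}
$$

The sequences $P^{(i)},K^{(i)}$ in (d) are those produced by the PI algorithm of [13].

### B. The Information in a Policy Evaluation

**Definition 2.1.** An *evaluation* at a stabilizer $(K,\widehat K)$ with $G$ invertible returns $\mu(\cdot)$, $\mathcal J_0(x)$ and $J$ for every $x\in\mathbb R^n$. A pair $(A',\widehat A')$ is *consistent* with a list of evaluations if the evaluated gains are stabilizers for it and give the same outputs. The list *determines* a quantity if that quantity is the same for all consistent pairs.

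These outputs are the quantities entering the Policy Evaluation step of [13]. We count evaluations only, so computations with known matrices, including the solution of Riccati equations, are free. Our lower bounds do not apply to methods that use other statistics of the sample paths.

For a nonempty list of evaluations with first gains $K_1,\dots,K_r$, define the linear space

$$
\mathcal G=\{E\in\mathbb R^{n\times n}:\ E^\top P_{K_j}+P_{K_j}E=0,\ \ j=1,\dots,r\}.
$$

Call $\Pi\in\mathcal S^n$ *invariant* if $E^\top\Pi+\Pi E=0$ for all $E\in\mathcal G$.

**Proposition 2.2.** *Let Assumption 2.1 hold.*

*(a) An evaluation carries the same information as the pair $(\widehat A,P_K)$. The consistent pairs are exactly $(A+E,\widehat A)$ with $E\in\mathcal G$.*

*(b) Suppose $K$ is stabilizing for one consistent drift, and its Lyapunov solution $\Pi$ for that drift is invariant. Then $K$ is stabilizing, with solution $\Pi$, for every consistent drift.*

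*(c) Let $P'>0$ solve (3) for one consistent drift. The list determines $(P,\widehat P)$ if and only if $P'$ is invariant, and then $P=P'$.*

*Proof.* Put $\widehat F=\widehat A+\widehat B\widehat K$. Since $\mu(s)=e^{\widehat F(s-t)}x$, the means give $\widehat A$. By (6), $\mathcal J_0(x)=\langle Zx,x\rangle$, where

$$
\widehat F^\top Z+Z\widehat F+G^\top P_KG=0 .
$$

As $G$ is invertible, this gives $P_K$. Conversely, $\mu$, $\mathcal J_0$ and $J=\mathcal J_0+\int_t^\infty\widehat\ell(\mu,\widehat K\mu)\,ds$ are functions of $(\widehat A,P_K)$.

The Lyapunov equation can be written as

$$
A^\top P_K+P_KA=N_K, \tag{7}
$$

where $N_K=-\Lambda_K-K^\top B^\top P_K-P_KBK-(C+DK)^\top P_K(C+DK)$ is known. Hence every consistent drift lies in $A+\mathcal G$. Conversely, for a drift in $A+\mathcal G$, the matrix $P_{K_j}>0$ still solves the Lyapunov equation with $\Lambda_{K_j}>0$. Thus $K_j$ is stabilizing and the outputs are unchanged. This proves (a), and the same argument proves (b).

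Replacing a drift by its sum with $E$ adds $E^\top P'+P'E$ to $\mathcal R(P')$. So $P'$ solves (3) for all consistent drifts if and only if it is invariant. Uniqueness in Proposition 2.1(b) gives (c), since (4) involves only $P$, $\widehat A$ and known coefficients. $\square$

By (a), the choice of $\widehat K$ does not affect the information. We may therefore always use $\widehat K^{(0)}$, and we speak of an evaluation at $K$.

## III. A Policy Iteration Algorithm with Finitely Many Evaluations for the MFC-LQ Problem

We begin with the first two evaluations of PI. Put

$$
\Delta=P^{(1)}-P^{(2)},\qquad L=K^{(0)}-K^{(1)},\qquad \Omega=\Omega(P^{(1)}).
$$

Applying (1) to $P^{(1)}$ with $K=K^{(0)}$, and then with $K=K^{(1)}$, gives

$$
\mathcal R(P^{(1)})=-L^\top\Omega L,\qquad \mathcal L_{K^{(1)}}(\Delta)+L^\top\Omega L=0. \tag{8}
$$

Let $\eta>0$ be the largest number such that

$$
\ell(y,u)\ge\eta\,\langle\Omega(u-K^{(1)}y),\,u-K^{(1)}y\rangle\quad\text{for all }(y,u).
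$$

The next result shows that the first improvement controls the total improvement in every direction.

**Proposition 3.1.** *Under Assumption 2.1,*

$$
\Delta\le P^{(1)}-P\le\eta^{-1}\Delta. \tag{9}
$$

*Proof.* The first inequality is $P\le P^{(2)}$. For the second, write $u=K^{(1)}Y+v$ in (5) and denote the state by $Y^{y,v}$. Since $K^{(1)}$ is stabilizing, square-integrable pairs correspond to square-integrable $v$. Put $|v|_\Omega^2=\mathbb E\int_0^\infty\langle\Omega v,v\rangle ds$. Itô's formula and (8) give

$$
\mathbb E\int_0^\infty\ell(Y^{y,v},u)\,ds=\langle P^{(1)}y,y\rangle+|v|_\Omega^2-|LY^{y,v}|_\Omega^2. \tag{10}
$$

Taking $v=0$ yields $|LY^{y,0}|_\Omega^2=\langle\Delta y,y\rangle$. Taking $y=0$ and using the definition of $\eta$ yields $|LY^{0,v}|_\Omega^2\le(1-\eta)|v|_\Omega^2$; in particular $\eta\le1$. By linearity and the Cauchy–Schwarz inequality,

$$
|LY^{y,v}|_\Omega^2\le\Big(\langle\Delta y,y\rangle^{1/2}+\sqrt{1-\eta}\,|v|_\Omega\Big)^2\le\eta^{-1}\langle\Delta y,y\rangle+|v|_\Omega^2 .
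$$

Insert this in (10) and minimize over $v$. $\square$

A linear change of the state variable gives *normalized coordinates*, in which

$$
P^{(1)}=I,\qquad \Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 0\le\lambda_j<1 .
$$

The $\lambda_j$ are the eigenvalues of $(P^{(1)})^{-1}\Delta$. Let $q>0$ be the least eigenvalue of $Q-S^\top R^{-1}S$ in these coordinates. The *relative gap* $\gamma$ is the largest number in $[0,1]$ with

$$
|\lambda_i-\lambda_j|\ge\gamma\max(\lambda_i,\lambda_j)\qquad(i\ne j).
$$

Thus $\gamma>0$ means that the nonzero eigenvalues are simple. Zero may have any multiplicity.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) The first evaluation determines $(P,\widehat P)$ if and only if $P$ is a scalar multiple of $P^{(1)}$.*

*(b) If $\gamma>0$, the first two evaluations of PI determine $(P,\widehat P)$.*

*(c) Fix the system and the initial stabilizer. For Lebesgue almost all $(Q,S,R)$ with $\ell$ positive definite, the first two evaluations determine $(P,\widehat P)$ and the first alone does not.*

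*(d) If $m=1$, $D=O$ and $C=cI$, then $\gamma>0$ for all such weights. In normalized coordinates,*

$$
\gamma\ge\frac{q}{2\|F\|_2},\qquad F=A+BK^{(1)}+\tfrac12c^2I .
$$

*Proof.* (a) Use normalized coordinates. After one evaluation, $\mathcal G$ consists of all skew-symmetric matrices. A symmetric matrix commutes with all of them if and only if it is scalar. Apply Proposition 2.2(c).

(b) After two evaluations, $E\in\mathcal G$ if and only if $E$ is skew-symmetric and $(\lambda_i-\lambda_j)E_{ij}=0$ for all $i,j$. If $\gamma>0$, then $E_{ij}\neq0$ forces $\lambda_i=\lambda_j=0$, so $\Delta E=0$. By (9), $P^{(1)}-P$ and $\Delta$ have the same kernel. Hence $PE=P^{(1)}E$, and $P$ is invariant.

(c) Use the original coordinates. The smooth map $(Q,S,R)\mapsto(P^{(1)},K^{(1)},\Omega)$ has the polynomial inverse

$$
\begin{aligned}
R&=\Omega-D^\top P^{(1)}D,\\
S&=-\Omega K^{(1)}-B^\top P^{(1)}-D^\top P^{(1)}C,\\
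Q&=-\mathcal L_{K^{(0)}}(P^{(1)})-S^\top K^{(0)}-K^{(0)\top}S-K^{(0)\top}RK^{(0)} .
\end{aligned}
$$

It is therefore a diffeomorphism onto an open set. The set $L=0$ is null. By Fubini's theorem, it suffices to fix $(K^{(1)},\Omega)$ with $L\ne0$ and show that the exceptional $P^{(1)}$ form a null set.

Once $(K^{(1)},\Omega)$ is fixed, (8) fixes $\Delta\ne0$. The matrix $H=P^{(1)}-P\ge\Delta$ is also fixed, because (10) gives

$$
\langle Hy,y\rangle=\sup_v\big(|LY^{y,v}|_\Omega^2-|v|_\Omega^2\big).
$$

By (a), one evaluation suffices only if $P^{(1)}$ lies on the line spanned by $H$, which is a null set.

Next write $\Delta=ZZ^\top$ with $Z$ of full column rank $r$. The nonzero $\lambda_j$ are the eigenvalues of $Z^\top(P^{(1)})^{-1}Z$. The linear map $\Pi\mapsto Z^\top\Pi Z$ sends $\mathcal S^n$ onto $\mathcal S^r$. Hence the discriminant of these eigenvalues is a nonzero rational function of $P^{(1)}$. So $\gamma>0$ almost everywhere, and (b) applies.

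(d) Here $\mathcal L_{K^{(1)}}(\Pi)=F^\top\Pi+\Pi F$. In normalized coordinates, (1) and (8) give

$$
F^\top\Delta+\Delta F=-L^\top\Omega L,\qquad F^\top+F=-\Lambda_{K^{(1)}}-L^\top\Omega L\le-qI .
$$

In particular $q\le2\|F\|_2$. Let $i\ne j$ and $\lambda_i\ge\lambda_j$. Since $L$ has one row, there is a unit vector $y\in\operatorname{span}(e_i,e_j)$ with $Ly=0$. Then $\langle\Delta y,Fy\rangle=0$, and

$$
\lambda_iq\le-2\lambda_i\langle y,Fy\rangle=2\langle(\Delta-\lambda_iI)y,Fy\rangle\le2(\lambda_i-\lambda_j)\|F\|_2 .\qquad\square
$$

Theorem 3.1 does not rest on identifying $A$. For example, take $n\ge4$, $A=-I$, $B=e_1$ and $C=D=O$. The subspace $\ker L\cap\ker K^{(1)}$ is preserved by $F$, so it lies in $\ker\Delta$ by (8). Its dimension is at least two, and hence $\mathcal G\ne\{0\}$. For all positive definite weights, the first two evaluations then determine $P$ but not $A$.

For exceptional weights, more evaluations may be needed. Proposition 2.2(b) tells us which ones can be omitted.

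---

**Algorithm 1:** *Policy Iteration with Predictable Evaluations Omitted*

1. **Initialization:** Evaluate at $K^{(0)}$, record $\widehat A$ and $P^{(1)}$, and set $i=1$.
2. **Stopping Test:** Compute $\mathcal G$, and choose $A'$ satisfying (7) for all evaluations made so far. Find the solution $P'>0$ of (3) with drift $A'$. If $P'$ is invariant, set $P=P'$, solve (4), and **stop**.
3. **Policy Improvement and Prediction:** Set $K^{(i)}=\Gamma(P^{(i)})$, and let $\Pi$ be its Lyapunov solution for the drift $A'$. If $\Pi$ is invariant, set $P^{(i+1)}=\Pi$, increase $i$ by one, and repeat this step.
4. **Policy Evaluation:** Otherwise, evaluate at $K^{(i)}$ to obtain $P^{(i+1)}$. Increase $i$ by one and go to step 2.

---

**Theorem 3.2.** *Under Assumption 2.1, the iterates of Algorithm 1 coincide with those of PI, so every gain it applies is stabilizing. It stops after finitely many steps and at most $n$ evaluations, and returns the solution $(P,\widehat P)$ of (3)–(4).*

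*Proof.* The space $\mathcal G$ can only shrink, so all past iterates, whether evaluated or predicted, remain invariant. By Proposition 2.2(b) and induction, they are the PI iterates of every consistent drift. Proposition 2.1(d) then shows that the next gain is stabilizing for both $A$ and $A'$. Hence the steps are well defined. The output is correct by Proposition 2.2(c).

Every evaluation returns a matrix that was not invariant beforehand. For the first evaluation we use the convention $\mathcal G=\mathbb R^{n\times n}$. For a later one, an invariant result would equal the prediction $\Pi$ by Proposition 2.2(b), and step 4 would not have been reached.

To count the evaluations, define

$$
d(\mathcal G)=\max_{x\in\mathbb R^n}\dim\mathcal Gx,\qquad \mathcal Gx=\{Ex:E\in\mathcal G\}.
$$

Initially $d=n$. Suppose an evaluation returns $P_K$ and changes $\mathcal G$ to $\mathcal G'$. Choose $E\in\mathcal G$ with $E^\top P_K+P_KE\neq0$. Each of the conditions

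$$
\langle P_Kx,Ex\rangle\ne0,\qquad \dim\mathcal G'x=d(\mathcal G')
$$

holds outside a proper algebraic set, so some $x$ satisfies both. Every vector of $\mathcal G'x$ is orthogonal to $P_Kx$, whereas $Ex$ is not. Thus $\mathcal G'x\subsetneq\mathcal Gx$ and $d(\mathcal G')<d(\mathcal G)$. There are therefore at most $n$ evaluations.

Finally, suppose step 3 repeated forever. All PI iterates for $A'$ would be invariant, and so would their limit $P'$. The algorithm would then have stopped in step 2. $\square$

We now show that $n$ cannot be lowered. In the following system, the coordinates are coupled in a chain through the noise. At each iteration the gain of one link vanishes, so a difference between coordinates advances by only one position.

**Theorem 3.3.** *For every $n\ge2$, there is a problem with $m=n$ satisfying Assumption 2.1 on which Algorithm 1 makes exactly $n$ evaluations. The first $n-1$ evaluations of PI determine none of $P$, $\widehat P$ and $K^*$.*

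*Proof.* Put $\chi(w,p)=(1+p)w^2-2w+2-p$ and $\varphi=(1+\sqrt5)/2$. Define $\beta_0=0$, $\pi_1=2$ and, for $i\ge1$,

$$
\beta_i=\frac1{1+\pi_i},\qquad \pi_{i+1}=\frac{2\pi_i^2+2\pi_i+1}{\pi_i^2+2\pi_i}.
$$

Then $\chi(\beta_i,\pi_{i+1})=0$ for all $i\ge0$. The identities

$$
\pi_{i+1}-\varphi=\frac{(\pi_i/\varphi-1)^2}{\pi_i^2+2\pi_i},\qquad
\pi_i-\pi_{i+1}=\frac{(\pi_i+1)(\pi_i^2-\pi_i-1)}{\pi_i^2+2\pi_i}
$$

show that $\pi_i>\pi_{i+1}>\varphi$. Hence $\beta_i<\beta_{i+1}<1/(1+\varphi)$.

Let $b_j=\beta_{j-1}$, and take

$$
\begin{gathered}
B=\operatorname{diag}(b_1,\dots,b_n),\quad A=\tfrac12(B^2-I),\quad C=O,\quad D=\sum_{j=2}^ne_{j-1}e_j^\top,\\
S=B-I,\quad Q=I+S^2,\quad R=\operatorname{diag}(4,1,\dots,1),\quad K^{(0)}=-B .
\end{gathered}
$$

Then $Q-S^\top R^{-1}S\ge I$. Also take $\widehat A=-I$, $\widehat C=\widehat Q=\widehat R=I$ and $\widehat B=\widehat D=\widehat S=\widehat K^{(0)}=O$. Equation (4) becomes $\widehat P=(P+I)/2$.

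For $\Pi=\operatorname{diag}(p_j)$ and $K=\operatorname{diag}(k_j)$, set $p_0=3$ and $w_j=b_j+k_j$. The Lyapunov equation is diagonal and reads

$$
\chi(w_j,p_j)+k_j^2(p_{j-1}-p_j)=0,\qquad j=1,\dots,n. \tag{11}
$$

The coefficient of $p_j$ is $2(A+BK)_{jj}$, which is negative for stabilizing $K$. The improved gain $\Gamma(\Pi)$ is diagonal, with entries

$$
k_j=\frac{1-b_j(1+p_j)}{1+p_{j-1}} . \tag{12}
$$

For $K^{(0)}$ we have $w_j=0$ and $k_1=0$, so $\Pi=2I$ solves (11). Thus $K^{(0)}$ is stabilizing and $P^{(1)}=2I$. All iterates are diagonal. We claim that, for $1\le i\le n$,

$$
p_j^{(i)}>\pi_i\quad(0\le j<i),\qquad p_j^{(i)}=\pi_i\quad(i\le j\le n). \tag{13}
$$

This holds for $i=1$. Assume it for some $i<n$, and consider (11) with the gain $K^{(i)}$.

For $j>i$, (12) gives $w_j=\beta_i$, and in particular $k_{i+1}=0$. So the equations with $j>i$ do not involve $p_i$, and their solution is $p_j^{(i+1)}=\pi_{i+1}$.

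For $1\le j\le i$, we have $b_j<\beta_i$, $p^{(i)}_j\ge\pi_i$ and $p^{(i)}_{j-1}>\pi_i$. Hence (12) gives $w_j<\beta_i$. The convex quadratic $\chi(\cdot,\pi_{i+1})$ vanishes at $\beta_i$ and has its minimum at $\beta_{i+1}>\beta_i$. Therefore $\chi(w_j,\pi_{i+1})>0$. If $p_{j-1}^{(i+1)}>\pi_{i+1}$, the left side of (11) is thus positive at $p_j=\pi_{i+1}$. It decreases in $p_j$, so $p_j^{(i+1)}>\pi_{i+1}$. Induction on $j$, starting from $p_0=3$, proves (13).

Let $E_i=e_ie_n^\top-e_ne_i^\top$ for $i<n$. By (13), $E_i$ commutes with $P^{(1)},\dots,P^{(i)}$ but not with $P^{(i+1)}$. So none of the first $n$ iterates can be predicted in step 3.

It remains to show that the algorithm does not stop earlier. The limit $P=\operatorname{diag}(p_j)$ satisfies (11) and (12) simultaneously. We have

$$
\chi(w,\varphi)=(1+\varphi)\Big(w-\frac1{1+\varphi}\Big)^2 .
$$

Since $b_j\ne1/(1+\varphi)$, the numbers $\chi(w_j,\varphi)$ and $k_j$ cannot both vanish. The preceding induction on $j$ therefore gives $p_j>\varphi$ for all $j$. If $p_{n-1}=p_n$, then (11) and (12) would give $2-p_n-1/(1+p_n)=0$, that is, $p_n=\varphi$. Hence $p_{n-1}\ne p_n$, and $P$ does not commute with $E_{n-1}$. So the first $n-1$ evaluations determine neither $P$ nor $\widehat P$, and Algorithm 1 makes $n$ evaluations.

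Finally, differentiate (3) along the consistent drifts $A+\tau E_{n-1}$ at $\tau=0$. This is permitted because $\mathcal L_{K^*}$ is invertible. We obtain

$$
\mathcal L_{K^*}(\dot P)=(p_n-p_{n-1})Z,\qquad Z=e_{n-1}e_n^\top+e_ne_{n-1}^\top .
$$

Since $D^\top ZD=0$ and $A+BK^*$ is diagonal, $\dot P$ is a nonzero multiple of $Z$. Then $\dot K^*=-\Omega(P)^{-1}B\dot P\ne0$, because $b_n>0$. So $K^*$ is not determined either. $\square$

We next allow gains other than those of PI. After the first evaluation, (7) makes the open set

$$
\mathcal K=\{K:\mathcal L_K(P^{(1)})<0\}
$$

known. It contains $K^{(0)}$, and all its elements are stabilizing.

**Theorem 3.4.** *Let $k=\lceil(n-1)/m\rceil$. Under Assumption 2.1, evaluate at $K^{(0)}$ and at $k$ independent random gains having densities on $\mathcal K$. With probability one, these evaluations determine $A$, and hence $(P,\widehat P)$.*

*Conversely, for every $n$ and $m$ there is a problem satisfying Assumption 2.1 in which the evaluation at $K^{(0)}$ together with any $k-1$ further evaluations does not determine $A$.*

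*Proof.* Normalize $P^{(1)}=I$ and put $\Phi(K_1,\dots,K_k)=\sum_jP_{K_j}$. Every $E\in\mathcal G$ is skew-symmetric and commutes with $\Phi$. So $\mathcal G=\{0\}$ if $\Phi$ has simple spectrum. The discriminant of $\Phi$ is rational in the gains, and it suffices to show that it is not identically zero.

By (1),

$$
P_K-P=-\mathcal L_K^{-1}\big((K-K^*)^\top\Omega(P)(K-K^*)\big).
$$

Substitute $K_j=K^*+\tau\,\Omega(P)^{-1/2}Z_j$, and stack the $Z_j$ into $Z\in\mathbb R^{km\times n}$. As $\tau\to0$,

$$
\tau^{-2}(\Phi-kP)\longrightarrow-\mathcal L_{K^*}^{-1}(Z^\top Z)
$$

locally in $C^1$ as a function of $Z$.

Since $km\ge n-1$, we can choose $Z$ with $\dim\ker Z\le1$. The range of the derivative of $Z\mapsto Z^\top Z$ consists of the quadratic forms vanishing on $\ker Z$, so it has codimension at most one. For small $\tau\ne0$, the same bound holds for the derivative of $\Phi$. Thus the image of $\Phi$ contains a submanifold of $\mathcal S^n$ of codimension one. The real symmetric matrices with a repeated eigenvalue form a finite union of manifolds of codimension at least two [17]. Hence some value of $\Phi$ has simple spectrum.

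For the converse, take $A=-I$, $Q=2I$, $R=I$, let $B,C,D,S,K^{(0)}$ vanish, and choose the hatted data as in Theorem 3.3. Then $P_K=I+\frac12K^\top K$. Since $(k-1)m\le n-2$, any $k-1$ gains vanish on a common plane. The generator of rotations of this plane is a nonzero element of $\mathcal G$. $\square$

For $m\ge n-1$, Theorems 3.1(c) and 3.4 show that the worst-case count for $(P,\widehat P)$ is exactly two when the second gain may be random. By Theorem 3.3, the gains of PI may need $n$. For $m<n-1$, the worst-case count for $(P,\widehat P)$ with free gains lies between $2$ and $1+k$, and we have not determined it.

## IV. Implementation of the Algorithm with Two Evaluations

### A. Simultaneous Diagonalization and Inexact Evaluations

In normalized coordinates, the first two equations (7) become

$$
A^\top+A=U,\qquad A^\top\Delta+\Delta A=V,
$$

with $U=N_{K^{(0)}}$ and $V=N_{K^{(0)}}-N_{K^{(1)}}$. A consistent drift is therefore

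$$
A'_{ij}=\begin{cases}\dfrac{V_{ij}-\lambda_jU_{ij}}{\lambda_i-\lambda_j},&\lambda_i\ne\lambda_j,\\[2mm] \tfrac12U_{ij},&\lambda_i=\lambda_j .\end{cases} \tag{14}
$$

If $\gamma>0$, solving (3)–(4) with $A'$ gives $(P,\widehat P)$.

The denominators in (14) can be very small, in line with the known eigenvalue decay of Lyapunov solutions [14]. If the $\lambda_j$ are in decreasing order, then $\lambda_j\le(1-\gamma)^{j-1}$. Adding $e_{n-1}e_n^\top-e_ne_{n-1}^\top$ to $A$ leaves $U$ unchanged and changes $V$ by at most $\sqrt2(1-\gamma)^{n-2}$ in norm. For fixed $\gamma>0$, the recovery of $A$ is thus exponentially ill-conditioned in $n$. The following bound for $P$ involves only the relative gap.

**Theorem 4.1.** *Let Assumption 2.1 hold and $\gamma>0$. In normalized coordinates, suppose that $\|A'-A\|\le M$ and*

$$
\|A'^\top P^{(i)}+P^{(i)}A'-N_{K^{(i-1)}}\|\le\varepsilon,\qquad i=1,2 .
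$$

*If*

$$
\theta:=\frac1q\Big(\varepsilon+\sqrt{\frac{8M\varepsilon}{\eta\gamma}}\Big)<1,
$$

*then (3)–(4) with drifts $(A',\widehat A)$ have positive definite solutions $P',\widehat P'$, and*

$$
(1-\theta)P'\le P\le(1+\theta)P',\qquad(1-\theta)\widehat P'\le\widehat P\le(1+\theta)\widehat P' .
$$

*Proof.* Split $E=A'-A$ into its symmetric and skew-symmetric parts $E_s,E_a$. The first residual gives $\|E_s\|\le\varepsilon/2$. Since $0<P^{(2)}\le I$, the second gives $\|\Delta E_a-E_a\Delta\|\le2\varepsilon$. By the Cauchy–Schwarz inequality,

$$
\operatorname{tr}(E_a^\top\Delta E_a)=\sum_{i\ne j}\lambda_i(E_a)_{ij}^2\le\frac1\gamma\sum_{i\neq j}|\lambda_i-\lambda_j|(E_a)_{ij}^2\le\frac{2M\varepsilon}{\gamma}.
$$

For $H=I-P$, we have $0\le H\le I$, so $H^2\le H\le\eta^{-1}\Delta$ by (9). Hence $\|HE_a\|^2\le2M\varepsilon/(\eta\gamma)$. It follows that

$$
\rho:=E^\top P+PE=(E_sP+PE_s)+(E_aH-HE_a)
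$$

satisfies $\|\rho\|\le q\theta$.

The matrix $P$ solves (3) with drift $A'$ and state weight $Q-\rho$. Since $\ell(y,u)\ge q|y|^2$, this modified running cost lies between $(1-\theta)\ell$ and $(1+\theta)\ell$. It is positive definite, so (1) shows that $K^*$ is stabilizing for $A'$. Thus $P'$ and $\widehat P'$ exist, and Proposition 2.1(c) gives the bounds for $P$.

Equation (4) is the Riccati equation of the deterministic system $\dot\mu=\widehat A\mu+\widehat Bu$ with running cost

$$
\widehat\ell(\mu,u)+\langle P(\widehat C\mu+\widehat Du),\widehat C\mu+\widehat Du\rangle .
$$

Comparing this cost with the one for $P'$ gives the bounds for $\widehat P$. $\square$

Suppose that $P^{(1)},K^{(1)},P^{(2)}$ are known to within a small $\delta$. One then fits (7) by least squares over a ball known to contain $A$, instead of using (14). The true drift has residual $O(\delta)$ in the perturbed equations, so the fitted drift satisfies the theorem with $\varepsilon=O(\delta)$.

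### B. A Numerical Example

Let $n=2$, $m=1$, $R=\widehat R=1$ and $\widehat C=I$. Let $D,\widehat D,S,\widehat S,K^{(0)},\widehat K^{(0)}$ vanish, and take

$$
B=\widehat B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad Q=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad\widehat Q=\begin{bmatrix}5&0\\0&3\end{bmatrix}.
$$

The unknown drifts are

$$
A=\widehat A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.
$$

The first evaluation gives $\widehat A$ and

$$
P^{(1)}=\begin{bmatrix}11/2&5/2\\5/2&3\end{bmatrix},\qquad \mathcal G=\operatorname{span}\{E\},\qquad E=\begin{bmatrix}5&6\\-11&-5\end{bmatrix}.
$$

Policy improvement gives $K^{(1)}=-(5/2,\ 3)$, and the second evaluation returns

$$
P^{(2)}=\begin{bmatrix}269/72&38/27\\38/27&173/108\end{bmatrix}.
$$

The upper left entry of $E^\top P^{(2)}+P^{(2)}E$ is $691/108$. Hence $\mathcal G$ becomes $\{0\}$, and (7) gives $A$. Solving (3)–(4) yields

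$$
P=\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad\widehat P=\begin{bmatrix}7&2\\2&2\end{bmatrix},\qquad K^*=-(1,\ 1),\qquad\widehat K^*=-(2,\ 2).
$$

Since $P$ is not a multiple of $P^{(1)}$, the second evaluation was necessary. The lower right entries of the PI iterates are approximately $3,\ 1.602,\ 1.090,\ 1.003,\dots$. Thus the second iterate is still 60% too large in that entry when the exact solution is already determined.

## References

[1] M. Ait Rami and X. Y. Zhou, "Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls," *IEEE Trans. Automat. Contr.*, vol. 45, pp. 1131–1143, 2000.

[2] S. Barnett and C. Storey, "Analysis and synthesis of stability matrices," *J. Differential Equations*, vol. 3, pp. 414–422, 1967.

[3] T. Bian, Y. Jiang and Z. P. Jiang, "Adaptive dynamic programming for stochastic systems with state and control dependent noise," *IEEE Trans. Automat. Contr.*, vol. 61, pp. 4170–4175, 2016.

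[4] X. Cao, B.-C. Wang and Y. Cao, "Stabilizer design for policy iteration in stochastic linear quadratic control: A spectrum-assignment approach," arXiv:2608.05953, 2026.

[5] P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen, "Identifiability in continuous Lyapunov models," *SIAM J. Matrix Anal. Appl.*, vol. 44, pp. 1799–1821, 2023.

[6] C. Grimm, A. Barreto, S. Singh and D. Silver, "The value equivalence principle for model-based reinforcement learning," in *Adv. Neural Inf. Process. Syst.*, vol. 33, 2020.

[7] J. Huang, X. Li and J. Yong, "A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon," *Math. Control Relat. Fields*, vol. 5, pp. 97–139, 2015.

[8] "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

[9] Y. Jiang and Z. P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, pp. 2699–2704, 2012.

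[10] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Automat. Contr.*, vol. 13, pp. 114–115, 1968.

[11] L. Li, M. L. Littman and T. J. Walsh, "Knows what it knows: A framework for self-aware learning," in *Proc. 25th Int. Conf. Machine Learning*, pp. 568–575, 2008.

[12] N. Li, X. Li, J. Peng and Z. Q. Xu, "Stochastic linear quadratic optimal control problem: A reinforcement learning method," *IEEE Trans. Automat. Contr.*, vol. 67, pp. 5009–5016, 2022.

[13] N. Li, X. Li and Z. Q. Xu, "Policy iteration reinforcement learning method for continuous-time linear-quadratic mean-field control problems," arXiv:2305.00424, 2023.

[14] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case," *Systems Control Lett.*, vol. 40, pp. 139–144, 2000.

[15] R. Rigobon, "Identification through heteroskedasticity," *Rev. Econ. Stat.*, vol. 85, pp. 777–792, 2003.

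[16] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Automat. Contr.*, vol. 65, pp. 4753–4768, 2020.

[17] J. von Neumann and E. Wigner, "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen," *Phys. Z.*, vol. 30, pp. 467–470, 1929.

[18] D. Vrabie, O. Pastravanu, M. Abu-Khalaf and F. L. Lewis, "Adaptive optimal control for continuous-time linear systems based on policy iteration," *Automatica*, vol. 45, pp. 477–484, 2009.

[19] J. Yong, "Linear-quadratic optimal control problems for mean-field stochastic differential equations," *SIAM J. Control Optim.*, vol. 51, pp. 2809–2838, 2013.

[20] J. Yong, "Linear-quadratic optimal control problems for mean-field stochastic differential equations—time-consistent solutions," *Trans. Amer. Math. Soc.*, vol. 369, pp. 5467–5523, 2017.
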